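# RERANDOMIZED INVERSE VARIANCE WEIGHTING: LD CLUMPING AND AN EXACT CONDITION FOR ASYMPTOTIC NORMALITY

Claude

*Autonomous unpublished manuscript*

The rerandomized inverse variance weighted (RIVW) estimator corrects the winner's curse in Mendelian randomization. Its existing limit theory requires independent SNPs, none of them dominant. We prove a conditional Berry–Esseen bound, with a consistent standard error, for correlated SNPs selected by linkage disequilibrium (LD) clumping. The genome need not split into independent blocks. For the original estimator, we also obtain a necessary and sufficient condition for consistency together with asymptotic normality. A dominant instrument is harmless unless its true strength is close to the cutoff.

**Contents**

I Setup and Notation
II Rerandomized Inverse Variance Weighting
III Selection among Correlated Instrumental Variables
IV Selection by Thresholding
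V Auxiliary Lemmas
VI Proofs
References

## I. Setup and Notation

Let $\hat\gamma_j$ and $\hat\Gamma_j$, $1\le j\le p$, be SNP-exposure and SNP-outcome association estimates with standard errors $\sigma_{X_j}$ and $\sigma_{Y_j}$. Write $\gamma_j$ for the true SNP-exposure association and $\beta$ for the causal effect. We work with

$$x_j=\frac{\hat\gamma_j}{\sigma_{X_j}},\qquad y_j=\frac{\hat\Gamma_j}{\sigma_{Y_j}},\qquad \mu_j=\frac{\gamma_j}{\sigma_{X_j}},\qquad r_j=\frac{\sigma_{X_j}}{\sigma_{Y_j}}.$$

Throughout, $K\ge2$ is fixed. The positive constants $c,C$ depend only on $K$ and may change from line to line.

**Assumption 1** *(i) $x_j=\mu_j+u_{X,j}$ and $y_j=\beta r_j\mu_j+\alpha_j+u_{Y,j}$, where*

$$\begin{bmatrix}u_X\\u_Y\end{bmatrix}\sim\mathcal N\left(0,\begin{bmatrix}R&\rho R\\\rho R&R\end{bmatrix}\right),\qquad \alpha\sim\mathcal N(0,\theta\Pi).$$

*The analyst draws $Z\sim\mathcal N(0,\eta^2R)$, and $(u_X,u_Y)$, $\alpha$ and $Z$ are independent.*

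*(ii) $R$ is a positive definite correlation matrix, and $R,\rho,\Pi$ are known. Moreover, $|\beta|\le K$, $0\le\theta\le K$, and $r_j,\ \eta,\ 1-\rho^2,\ \Pi_{jj}\in[1/K,K]$.* ■

Here $R$ describes LD, $\rho$ sample overlap, and $\alpha$ balanced pleiotropy. Instruments are chosen by a rule $\mathcal S(W)$ applied to $W=x+Z$. The basic example is the threshold rule $\mathcal S_\lambda=\{j:|W_j|>\lambda\}$, $\lambda\ge0$. For a realized set $S$, under any rule, put

$$p_\lambda=|S|,\qquad \kappa_\lambda=\frac1{p_\lambda}\sum_{j\in S}\mu_j^2,\qquad v=p_\lambda(1+\kappa_\lambda),\qquad \delta=\frac{\sqrt v}{p_\lambda\kappa_\lambda}.$$

We take $S$ nonempty and $\kappa_\lambda>0$. Note that $\delta^2\ge1/v$, and that $\delta\to0$ if and only if $\sqrt{p_\lambda}\,\kappa_\lambda\to\infty$. Limits refer to sequences of models with a common $K$.

## II. Rerandomized Inverse Variance Weighting

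We first record what is known. Ma, Wang and Wu [11] introduced the RIVW estimator for $R=I$, $\rho=0$ and the threshold rule. It combines a post-selection correction with the de-biasing of [15]. Their Theorems S.3 and S.4 give conditional asymptotic normality and a valid standard error when $\lambda\to\infty$, $p_\lambda\to\infty$, $\kappa_\lambda/\lambda^2\to\infty$, and

$$\max_{j\in S}\gamma_j^2\Big/\sum_{j\in S}\gamma_j^2\to0.\tag{1}$$

The strongest later result we know is Theorem 1 of Liu et al. [10]. It allows sample overlap and balanced pleiotropy, drops $\lambda\to\infty$, and weakens the strength condition to $\sqrt{p_\lambda}\,\kappa_\lambda\to\infty$. It retains $R=I$, the threshold rule, $p_\lambda\to\infty$, and (1).

In applications, correlated SNPs are usually thinned by clumping, which introduces a further selection bias. In Table S.2 of [11], RIVW applied after standard clumping gives $0.873$, with standard error $0.019$, for a true effect of $1$. Section V of the supplement to [11] constructs an unbiased estimate for the top SNP in each of several independent blocks, but gives no limit theorem for the causal estimate. The method of [14] accommodates correlated instruments by selecting them in an additional independent sample.

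Section III removes the independence requirement and covers clumping without an additional sample. Section IV replaces (1) by an exact condition.

## III. Selection among Correlated Instrumental Variables

### III.1. Rao-Blackwellization

Partition $\mathbb R^p$, up to a null set, into countably many *cells* of positive volume on each of which $\mathcal S$ is constant. The sets $\{\mathcal S=S\}$ are one choice, and finer partitions are allowed. Fix a cell $A$ with selected set $S$. We write $\mathbb P_A,\mathbb E_A,\mathbb V_A$ for conditioning on $W\in A$.

Following [11] (see also [9, 13]), define

$$Q=x-Z/\eta^2,\qquad \tau=1+\eta^{-2},$$

and set $e=(y_j-\rho x_j)_{j\in S}$ and $b_j(t)=tr_j-\rho$. The vectors $Q,e,W$ are jointly normal and uncorrelated. They therefore remain independent under $\mathbb P_A$, with

$$Q\sim\mathcal N(\mu,\tau R),\qquad e\sim\mathcal N\big((b_j(\beta)\mu_j)_{j\in S},\,\Omega\big),\qquad x=(Q+W/\eta^2)/\tau,\tag{2}$$

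where $\Omega=\Omega(\theta)=(1-\rho^2)R_{SS}+\theta\Pi_{SS}$.

Let $\mathbb E_*$ denote expectation under $\mathbb P_A$ given $(x,e)$. It integrates $Q=\tau x-W/\eta^2$ over $W\sim\mathcal N(x,\eta^2R)$ truncated to $A$, so it involves no unknown parameter. From now on, sums over SNPs run over $S$. Define

$$m_j=\mathbb E_*Q_j,\qquad n_j=\mathbb E_*Q_j^2-\tau,\qquad \hat D=\sum_jr_j^2n_j,\qquad \hat\beta=\frac{\sum_jr_j(e_jm_j+\rho n_j)}{\hat D}.$$

For $R=I$ and $A=\{\mathcal S_\lambda=S\}$, this is exactly the estimator of [10], and that of [11] if $\rho=0$. Next put

$$F_t=\sum_jr_j\big[e_jQ_j-b_j(t)(Q_j^2-\tau)\big],\qquad U(t)=\mathbb E_*F_t=\hat D(\hat\beta-t),$$

$$D=\sum_jr_j^2\mu_j^2,\qquad V_t=\mathbb V_A[U(t)],\qquad \mathsf V=V_\beta/D^2.$$

With LD, each $m_j$ can depend on the whole vector $x$, and a sum of squared residuals misses the resulting covariances. We use instead

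$$\begin{aligned}\hat T(t,\theta)={}&\sum_{j,k}r_jr_km_j\Big[\Omega_{jk}(\theta)m_k+\tau R_{jk}b_j(t)\big(2b_k(t)m_k-e_k\big)\Big]\\&+\sum_jr_jb_j(t)m_j\operatorname{Cov}_*(F_t,Q_j).\end{aligned}$$

Lemma 3 below implies that $\hat T(\beta,\theta)$ is unbiased for $V_\beta$. The variance estimator is $\hat{\mathsf V}=\hat T(\hat\beta,\hat\theta)/\hat D^2$, where $\hat\theta=\theta$ if $\theta$ is known, and otherwise

$$\hat\theta=\frac1{\operatorname{tr}\Pi_{SS}}\sum_j\Big[e_j^2-2b_j(\hat\beta)e_jm_j+b_j(\hat\beta)^2n_j-(1-\rho^2)\Big].$$

A statistic is set to $+\infty$ wherever it is undefined.

### III.2. LD Clumping

Divide the SNPs into groups $I_1,I_2,\dots$ of arbitrary sizes, and let $S_g=S\cap I_g$. Let $B$ be the block diagonal part of $R$, and put $\tilde R=B^{-1/2}RB^{-1/2}$. The operator norm $\|\tilde R_{gh}\|$ is the largest canonical correlation between groups $g$ and $h$.

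**Assumption 2** *(i) $\tilde R\succeq I/K$, and $\sum_h\|\tilde R_{gh}\|\le K$ for every $g$.*

*(ii) For every $g$, the eigenvalues of $R_{S_gS_g}$ lie in $[1/K,K]$, and $\sum_h\|\Pi_{S_gS_h}\|\le K$.* ■

Unselected SNPs within a group may be nearly collinear. Correlations between groups need not vanish or be small. For example, $R_{jk}=\varrho^{|j-k|}$ with single-SNP groups is allowed for every fixed $|\varrho|<1$.

**Assumption 3** *The cell is a product $A=\prod_gA_g$ with $A_g\subset\mathbb R^{I_g}$, and one of the following holds.*

*(a) Every $A_g$ is convex.*

*(b) $R$ and $\Pi$ are block diagonal. Whenever $S_g\neq\emptyset$, we have $|S_g|\le K$ and $A_g$ is a union of at most $K$ convex sets.* ■

Part (b) covers the threshold rule and the top-SNP rule of [11]. Part (a) can always be arranged for clumping. To define that rule, fix any graph on the SNPs, typically joining pairs in high LD. Among the remaining SNPs with $|W_j|>\lambda$, select the one with the largest $|W_j|$. Remove it and its neighbors, and repeat.

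**Lemma 1** *For clumping with any graph, any cutoff and any grouping, there is an explicit partition whose cells satisfy Assumption 3(a). Such a partition also exists for every rule that is locally constant almost everywhere.* ■

The clumping partition records the selected SNPs, their signs, and the clump assignments. For comparisons across groups it also records a separating level.

### III.3. Normal Approximation

We start with the order of the variance.

**Lemma 2** *Under Assumptions 1–3, for $|t-\beta|\le1$,*

$$\mathbb E_A\hat D=D,\qquad \mathbb V_A[\hat D]\le Cv,\qquad \mathbb E_AU(t)=(\beta-t)D,\qquad cv\le V_t\le Cv.$$

*Hence $\mathsf V\asymp\delta^2$. Moreover, $\hat\beta-\beta\to0$ in $\mathbb P_A$-probability if and only if $\sqrt{p_\lambda}\,\kappa_\lambda\to\infty$.* ■

Write $\operatorname{Kol}(Y)=\sup_u|\mathbb P_A[Y\le u]-\Phi(u)|$ and $v_g=\sum_{j\in S_g}(1+\mu_j^2)$, so that $\sum_gv_g=v$.

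**Theorem 1** *Let Assumptions 1–3 hold. There is $q\in(2,4]$, depending only on $K$, such that with*

$$\Delta=\Big(\sum_g(v_g/v)^{q/2}\Big)^{2/q}\le\big(\max_gv_g/v\big)^{1-2/q},$$

*we have*

$$\operatorname{Kol}\big(\mathsf V^{-1/2}(\hat\beta-\beta)\big)\le C(\Delta+\delta),\tag{3}$$

$$\mathbb P_A\big[|\hat{\mathsf V}/\mathsf V-1|>\varepsilon\big]\le C(\Delta+\delta)^2/\varepsilon^2\qquad(0<\varepsilon\le1),\tag{4}$$

$$\operatorname{Kol}\big(\hat{\mathsf V}^{-1/2}(\hat\beta-\beta)\big)\le C(\Delta+\delta)^{2/3}.\tag{5}$$

*One may take $q=4$ under Assumption 3(b), or if $\|\tilde R_{gh}\|\le Ke^{-|g-h|/K}$ for all $g,h$.* ■

Thus the Wald interval is asymptotically valid after clumping as soon as $\sqrt{p_\lambda}\,\kappa_\lambda\to\infty$ and no group dominates. The constants do not depend on $p$, $\lambda$, the group sizes, or the probability of the cell. Averaging over cells gives the corresponding statements conditional on $\mathcal S$ alone. If $q=4$, $v_g\lesssim v/p_\lambda$ and $\kappa_\lambda\gtrsim1$, then (3) has order $p_\lambda^{-1/2}$.

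Normality of the pleiotropic effects can be dropped when they are independent.

**Corollary 1** *In Theorem 1, let $\Pi$ be diagonal, and let the $\alpha_j$ instead be independent with mean zero, variance $\theta\Pi_{jj}$ and $\mathbb E|\alpha_j|^3\le K$. If $\Delta+\delta\to0$, then under $\mathbb P_A$, $\hat{\mathsf V}/\mathsf V\to1$ in probability and $\hat{\mathsf V}^{-1/2}(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,1)$.* ■

With $R=I$, this recovers the normal limits in [10, 11], using a different standard error.

**Remark 1** As in [11, Section V], the LD matrix is treated as known. In general $\mathbb E_*$ is a truncated normal integral without a closed form. We do not analyze the error from a reference panel or from numerical integration. ■

## IV. Selection by Thresholding

We now return to the original estimator: $R=I$, $\Pi$ is diagonal, and $A=\{\mathcal S_\lambda=S\}$. Assumptions 2 and 3(b) then hold with single-SNP groups. All calculations are coordinatewise, so $\eta$ may be replaced by SNP-specific values $\eta_j\in[1/K,K]$ without changing the proofs. Define

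$$d_j=\big||\mu_j|-\lambda\big|,\qquad \Delta_\lambda=\frac1v\Big(\sum_j\frac{\mu_j^4}{(1+d_j)^4}\Big)^{1/2}.$$

**Theorem 2** *Let Assumption 1 hold in the setting of this section.*

*(i) Bounds (3)–(5) hold with $\Delta$ replaced by $\Delta_\lambda$. If $\theta$ is estimated, use $\Delta_\lambda+p_\lambda^{-1/2}$ in (4) and (5).*

*(ii) Suppose also that $|b_j(\beta)|\ge1/K$ for all $j\in S$. Under $\mathbb P_A$, the two limits $\hat\beta-\beta\xrightarrow{p}0$ and $\mathsf V^{-1/2}(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,1)$ hold together if and only if*

$$\sqrt{p_\lambda}\,\kappa_\lambda\to\infty\qquad\text{and}\qquad\max_{j\in S}\frac{\mu_j^2}{(1+d_j)^2\,p_\lambda(1+\kappa_\lambda)}\to0.\tag{6}$$

■

The extra hypothesis in (ii) is used only for necessity. When $\rho=0$, it says that $\beta$ is bounded away from zero.

Since $|\mu_j|/(1+d_j)\le\max(1,\lambda)$, condition (6) holds whenever $\sqrt{p_\lambda}\,\kappa_\lambda\to\infty$ and $\lambda^2=o(v)$. In particular, both (1) and $p_\lambda\to\infty$ can be deleted from Theorem S.3 of [11]. For bounded $\lambda$, the strength condition alone is necessary and sufficient.

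The residual-based standard errors of [10, 11] cannot cover this whole range. For instance, they vanish identically when $p_\lambda=1$.

## V. Auxiliary Lemmas

The statistic $F_t$ is a Gaussian quadratic form whatever the cell. The difficulty is that its conditional expectation $U(t)$ is neither a quadratic form nor a sum of independent terms. We show that $\hat T(\beta,\theta)$ is a Stein kernel for $U(\beta)$, and then bound its variance.

Several ingredients have earlier sources. Uniform moment bounds from the independence in (2) are used in [10], and identities related to Lemma 3 appear in [2]. Applying a Poincaré inequality to a Stein kernel is Chatterjee's method [5]. Lemma 5 uses Meyers' idea [12] of extending an $\ell^2$ estimate to nearby exponents. Lemma 6 combines a Gaussian splitting, as in [1], with a third-derivative estimate in the spirit of [6]. See [8] for related limit theorems under a mean-field condition.

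For a vector divided into groups, let $|a|_k=(\sum_g|a_g|^k)^{1/k}$, where $|\cdot|$ is the Euclidean norm. Let $\|\cdot\|_k$ be the induced matrix norm, and $k'$ the conjugate exponent. We use four standard facts.

- **(F1)** [4] If $Y$ is $\mathcal N(a,\Sigma)$ conditioned on a convex set of positive probability, then $\mathbb V[f(Y)]\le\mathbb E[\nabla f^\top\Sigma\nabla f]$ for smooth, square integrable $f$.
- **(F2)** [5] Let $N$ have mean $0$ and variance $1$. If $\mathbb E[N\varphi(N)]=\mathbb E[T\varphi'(N)]$ for all $C^1$ functions $\varphi$ with bounded derivative, then $N$ is within $2\,\mathbb V[T]^{1/2}$ of $\mathcal N(0,1)$ in total variation.
- **(F3)** [3] Over complex scalars, $\log\|M\|_k$ is convex in $1/k$. In particular, if all row and column sums of $(\|M_{gh}\|)$ are at most $C$, then $\|M\|_k\le C$ for all $k\in[1,\infty]$.
- **(F4)** [7] If a sum of two independent variables is normal, then each is normal or constant.

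For functions of $(x,e)$, write $\partial_j=(R\nabla_x)_j$ and $\partial'_j=(\Omega\nabla_e)_j$. Define

$$Y_{t,s}=\sum_jr_j\Big[(e_j-b_j(\beta)\mu_j)Q_j-b_j(t)\big((Q_j-\mu_j)Q_j-\tau\big)-sr_j\mu_j(Q_j-\mu_j)\Big],$$

$$T_{t,s}=\sum_jr_j\Big[m_j\,\partial'_jU(t)-\big(b_j(t)m_j+sr_j\mu_j\big)\partial_jU(t)\Big].$$

**Lemma 3** *Let Assumption 1 hold, and let $A$ be any cell. For every polynomial $f(Q,e)$,*

$$\partial_j\mathbb E_*f=\tau\,\mathbb E_*(R\nabla_Qf)_j-\operatorname{Cov}_*(f,Q_j).\tag{7}$$

*For every $C^1$ function $\varphi$ with bounded derivative,*

$$\mathbb E_A[(m_j-\mu_j)\varphi(x_j)]=\mathbb E_A\varphi'(x_j),\qquad \mathbb E_A[Y_{t,s}\varphi(U(t))]=\mathbb E_A[T_{t,s}\varphi'(U(t))].\tag{8}$$

*Also, $T_{t,0}=\hat T(t,\theta)$ and $\mathbb E_*Y_{t,t-\beta}=U(t)+(t-\beta)D$.* ■

**Lemma 4** *Let Assumptions 1–3 hold, and put*

$$\Delta_*=v^{-1}\sup_{|t-\beta|\le1,\ |s|\le1}\mathbb V_A[T_{t,s}]^{1/2}.$$

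*Then (3)–(5) hold with $\Delta$ replaced by $\Delta_*$. If $\theta$ is estimated, use $\Delta_*+p_\lambda^{-1/2}$ in (4) and (5).* ■

**Lemma 5** *Let Assumptions 1 and 2(i) hold. Put $\sigma^2=\eta^2/(2K)$ and $\Theta=(\eta^2\tilde R-\sigma^2I)^{-1}$. For a continuous path $G_t$ of block diagonal positive semidefinite matrices, let*

$$\frac{d}{dt}J_{s,t}=-(\Theta+G_t)J_{s,t},\qquad J_{s,s}=I.$$

*There is $q\in(2,4]$, depending only on $K$, such that*

$$\|\Theta\|_k\le C,\qquad\|J_{s,t}\|_k\le Ce^{-c(t-s)}\qquad(t\ge s,\ q'\le k\le q).$$

*If $\|\tilde R_{gh}\|\le Ke^{-|g-h|/K}$, one may take $q=4$.* ■

The next lemma is the main estimate. A tilde on a vector or set denotes multiplication by $B^{-1/2}$. We regard functions of $(x,e)$ as functions of $z=(\tilde x,e)$, with groups $z_g=(\tilde x_g,e_{S_g})$.

**Lemma 6** *Let Assumptions 1, 2 and 3(a) hold, and take $q$ from Lemma 5. Let $F=\sum_gf_g(\tilde Q_g,e_{S_g})$, where each $f_g$ is a polynomial of degree at most two. Put $\ell_g=|\nabla f_g|+\|\nabla^2f_g\|$. Then $\Psi(z)=\mathbb E_*F$ satisfies, for all directions $a,a'$,*

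$$|\nabla\Psi|\le C(\mathbb E_*|\ell|_2^2)^{1/2},\qquad|\nabla^2\Psi[a,a']|\le C(\mathbb E_*|\ell|_q^q)^{1/q}\,|a|_q\,|a'|_2.$$

■

## VI. Proofs

The proofs of Lemmas 3 and 5 use no other result of this paper. Lemma 2 uses Lemma 3, Lemma 4 uses Lemmas 2 and 3, and Lemma 6 uses Lemmas 3 and 5.

### VI.1. Proof of Lemma 1

PROOF. Fix distinct numbers $t_1=\lambda,t_2,\dots$ dense in $[\lambda,\infty)$. Discard the null set on which two of the $|W_j|$ coincide, or one of them equals some $t_l$.

By induction in decreasing order of $|W_j|$, the clumping output is the unique set $S$ such that $j\in S$ exactly when $|W_j|>\lambda$ and no neighbor of $j$ in $S$ has larger absolute value. Equivalently:

- no two members of $S$ are neighbors;
- $|W_j|>\lambda$ for $j\in S$;
- each $k\notin S$ has $|W_k|<\lambda$ or a neighbor in $S$ with larger absolute value.

Record $S$ and the signs $s_j$ of $W_j$, $j\in S$. For each $k\notin S$ with a selected neighbor, also record the selected neighbor $a(k)$ of largest absolute value. The set of $W$ producing a given record is described by

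- $s_jW_j>\lambda$ for $j\in S$;
- $|W_k|<\lambda$ for each $k\notin S$ without a selected neighbor;
- $|W_i|<s_aW_a$, where $a=a(k)$ and $i$ is either $k$ or another selected neighbor of $k$.

All these constraints are convex.

For each comparison with $i$ and $a$ in different groups, record the first $n$ such that $|W_i|<t_n<s_aW_a$. If $n>1$, record the sign of $W_i$ too. Minimality of $n$ means that, for every $l<n$, we have $|W_i|>t_l$ if $t_l<t_n$, and $s_aW_a<t_l$ if $t_l>t_n$. The comparison is therefore replaced by one interval constraint on $W_i$ and one on $W_a$. There are countably many records, and each defines a product of convex sets.

For a rule that is locally constant almost everywhere, take the maximal half-open dyadic cubes of side at most one on which it is constant. ■

### VI.2. Proof of Lemma 2

PROOF. Let $L$ consist of the rows of $B^{1/2}$ indexed by $S$. Then $L$ is block diagonal, $LL^\top=\operatorname{diag}(R_{S_gS_g})$, and $R_{SS}=L\tilde RL^\top$. Hence $\|L\|\le\sqrt K$. Both $R_{SS}$ and $\Omega$ have eigenvalues in $[c,C]$ and block row sums at most $C$.

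The means follow from (2). The gradients of $F_t$ and $\sum_jr_j^2Q_j^2$ in $(Q_S,e)$ have $L^4$ norms at most $C\sqrt v$. Jensen's inequality and (F1) give both upper variance bounds.

Given $x$, the statistic $U(t)$ is affine in $e$, with coefficients $r_jm_j$. Therefore

$$V_t\ge c\sum_j\mathbb E_Am_j^2=c\sum_j\big(\mu_j^2+\mathbb V_A[m_j]\big).$$

It remains to show $\mathbb V_A[m_j]\ge c$. Under Assumption 3(a), (2) and (F1) give

$$\mathbb V_A[x_j]\le\tau^{-2}\big(\tau+\eta^{-4}(1+\eta^2)\big)=1.$$

Under 3(b), the same bound holds after conditioning further on a convex piece of $A_g$, where $j\in S_g$. Some piece has $\mathbb P_A$-probability at least $1/K$. In both cases, Chebyshev's inequality gives a number $a$ with $\mathbb P_A[|x_j-a|\le2]\ge3/(4K)$. Taking $\varphi(u)=\arctan(u-a)$ in (8) yields $(\pi/2)\,\mathbb V_A[m_j]^{1/2}\ge3/(20K)$.

If $\delta\to0$, then $\hat\beta-\beta=U(\beta)/\hat D\to0$ by Chebyshev's inequality. For the converse, (F1) applied to $F_\beta^2$ gives

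$$\mathbb E_AF_\beta^4\le Cv^2+Cv(\mathbb E_AF_\beta^4)^{1/2},$$

so $\mathbb E_AU(\beta)^4\le Cv^2$. By the Paley–Zygmund inequality, $|U(\beta)|\ge c\sqrt v$ with probability at least some $c_1>0$. For $C$ large, $|\hat D|\le D+C\sqrt v$ with probability at least $1-c_1/2$. Thus $|\hat\beta-\beta|\ge c\min(1,\delta)$ with probability at least $c_1/2$. ■

### VI.3. Proof of Theorem 1

PROOF. At most $p_\lambda$ of the $v_g$ are nonzero, and each of these is at least one. Since $q\le4$,

$$v^2\Delta^2\ge\sum_gv_g^2\ge\max(v,\ v^2/p_\lambda).\tag{9}$$

By Lemma 4, it suffices to show $\mathbb V_A[T_{t,s}]\le Cv^2\Delta^2$ for $|t-\beta|\le1$ and $|s|\le1$.

*Case (b).* Here $T_{t,s}$ is a sum of independent contributions, one from each group. Let $F_{t,g}$ be the part of $F_t$ belonging to group $g$. For $j\in S_g$, we have $\operatorname{Cov}_*(F_t,Q_j)=\operatorname{Cov}_*(F_{t,g},Q_j)$.

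Since $|S_g|\le K$, (2) shows that $F_{t,g}-\mathbb E_AF_{t,g}$ and $Q_j-\mu_j$ have $L^8$ norms at most $C\sqrt{v_g}$ and $C$, respectively. By (7) and the Hölder and Jensen inequalities, each of $m_j$, $\partial_jU(t)$ and $\partial'_jU(t)$ has $L^4$ norm at most $C\sqrt{v_g}$. Hence $\mathbb V_A[T_{t,s}]\le C\sum_gv_g^2$, which is the claim with $q=4$.

*Case (a).* Put $w_j=r_j(b_j(t)m_j+sr_j\mu_j)$ and $w'_j=r_jm_j$. Since $(\partial_j)_{j\in S}=L\tilde R\nabla_{\tilde x}$,

$$T_{t,s}=\langle\nabla_zU(t),a(z)\rangle,\qquad a(z)=\big(-\tilde RL^\top w,\ \Omega w'\big).$$

Let $N_g^2=\sum_{j\in S_g}(1+\mu_j^2+Q_j^2+e_j^2)$. By (F3) and Jensen's inequality, $|a(z)|_q\le C(\mathbb E_*|N|_q^q)^{1/q}$.

Apply the first bound of Lemma 6 to the linear functions $u^\top Q_S=u^\top L\tilde Q$. This gives $\|\nabla_zm\|\le C$, and hence $\|\nabla_za\|\le C$. For $F=F_t$ we have $\ell_g\le CN_g$. The product rule and both bounds of Lemma 6 now give

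$$|\nabla_zT_{t,s}|\le C(\mathbb E_*|N|_q^q)^{2/q}+C(\mathbb E_*|N|_2^2)^{1/2}.$$

Under $\mathbb P_A$, the vector $(\tilde Q,\tilde W,e)$ is a normal vector with covariance at most $CI$, conditioned on a convex set. By (2), $z$ is a linear function of it with norm at most $C$. Apply (F1), and then the Jensen and Minkowski inequalities with exponent $4/q\ge1$:

$$\mathbb V_A[T_{t,s}]\le C\,\mathbb E_A|N|_q^4+Cv\le C\Big(\sum_g(\mathbb E_AN_g^4)^{q/4}\Big)^{4/q}+Cv.$$

By (2), $\mathbb E_AN_g^4\le Cv_g^2$. Together with (9), this proves the claim. ■

### VI.4. Proof of Corollary 1

PROOF. Write $e=e^\circ+\alpha_S$. Then $U(\beta)$ equals $\sum_jr_jm_j\alpha_j$ plus a term free of $\alpha$. Thus $\hat D$ and $V_\beta$ are the same as with normal effects.

Condition on $(x,e^\circ)$ and compare characteristic functions factor by factor. At frequency $u$, the characteristic function of $U(\beta)/\sqrt{V_\beta}$ differs from its normal-effects counterpart by at most

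$$C|u|^3v^{-3/2}\sum_j\mathbb E_A|m_j|^3\le C|u|^3\Delta^{1/2}\to0.$$

Since $\hat D/D\to1$, Theorem 1 gives $\mathsf V^{-1/2}(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,1)$.

For the variance estimator, we check the events (10) in the proof of Lemma 4. The contribution of $\alpha$ to $\hat T(t,\theta)$ is

$$-\sum_kr_k\alpha_k\sum_jr_jb_j(t)m_j\,\partial_jm_k.$$

It is centered, with variance at most $Cv$. Indeed, the matrix $(\partial_jm_k)$ has bounded norm in case (a). In case (b) it is block diagonal, with blocks of bounded size whose entries have bounded moments.

Next, $\hat\theta_0\operatorname{tr}\Pi_{SS}$ equals its value at $\alpha=0$, plus $2\sum_j\alpha_j(e_j^\circ-b_j(\beta)m_j)$, plus $\sum_j\alpha_j^2$. The first two terms are $O_p(\sqrt{p_\lambda})$. Since $p_\lambda\to\infty$ by (9), the weak law shows that the third is $\theta\operatorname{tr}\Pi_{SS}+o_p(p_\lambda)$. The remaining events use only moments that are unchanged. Hence (10) holds with probability tending to one for each fixed $\varepsilon$. ■

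### VI.5. Proof of Theorem 2

PROOF OF (i). Fix a selected SNP and drop its index. Primes on $m$ denote derivatives in $x$. By (7),

$$m'=\tau-\mathbb V_*[Q],\qquad m''=\mathbb E_*(Q-m)^3,\qquad n=m^2-m'.$$

By (2) and Jensen's inequality, $m-\mu$, $m'$ and $m''$ have bounded moments of each fixed order. With $b=b(t)$, this SNP contributes to $T_{t,s}$ the term

$$r^2\Big[\Omega m^2-(bm+sr\mu)\big((e-2bm)m'+bm''\big)\Big].$$

Expand around $m=\mu$ and $e=b(\beta)\mu$. The term equals $\mu^2(a_0+a_1m')$, with bounded nonrandom $a_0,a_1$, plus a remainder of $L^2$ norm at most $C(1+|\mu|)$. Its variance is thus at most $C(1+\mu^2)+C\mu^4\,\mathbb V_A[m']$.

We claim that $\mathbb V_A[m']\le C(1+d)^{-4}$ whenever $|\mu|\ge1$. By symmetry, take $\mu\ge1$.

*Suppose $\mu\ge\lambda$.* On $\{x\ge\mu-d/2\}$, the selection probability $\pi(x)$ given $x$ satisfies $1-\pi(x)\le\Phi(-d/(2\eta))\le\frac12e^{-cd^2}$. For $f(Z)=Z$ or $Z^2-\eta^2$, which have unconditional mean zero, the Cauchy–Schwarz inequality gives

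$$|\mathbb E_*f(Z)|\le C\sqrt{1-\pi(x)}/\pi(x)\le Ce^{-cd^2}.$$

Since $m'-1=\eta^{-4}(\eta^2-\mathbb V_*[Z])$, we have $|m'-1|\le Ce^{-cd^2}$ on this event. Selection has probability at least $1/2$, so the complement has $\mathbb P_A$-probability at most $e^{-d^2/8}$. The fourth moment bound on $m'$ then gives $\mathbb E_A(m'-1)^2\le Ce^{-cd^2}$.

*Suppose $1\le\mu<\lambda$.* Since $\tau-m'=\eta^{-4}\mathbb V_*[W]$, we have $\mathbb V_A[m']\le C\,\mathbb E_A(W-\lambda)^4$. Given $W>\lambda$, the overshoot $u=W-\lambda$ has density proportional to

$$\exp\{-(du+u^2/2)/(1+\eta^2)\},\qquad u>0.$$

It is stochastically dominated by a half-normal law of bounded scale, and by an exponential law of rate $d/(1+\eta^2)$. Its fourth moment is therefore at most $C(1+d)^{-4}$.

Comparing the densities at $w$ and $-w$ gives $\mathbb P_A[W<-\lambda]\le e^{-2\mu\lambda/(1+\eta^2)}\le e^{-c\lambda}$. Given that event, the fourth moment of $W-\lambda$ is at most $C\lambda^4$. Since $1+d\le\lambda$, the claim follows.

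Summing over independent SNPs gives $\Delta_*^2\le C(1/v+\Delta_\lambda^2)\le C(\delta^2+\Delta_\lambda^2)$. Lemma 4 completes the proof. ■

PROOF OF (ii). The maximum in (6) is at least $\Delta_\lambda^2$, so (i) gives sufficiency.

Conversely, suppose both limits hold. Lemma 2 gives $\delta\to0$. Hence $v\to\infty$, $\hat D/D\to1$, and $U(\beta)/\sqrt{V_\beta}\xrightarrow{d}\mathcal N(0,1)$.

Suppose the second condition in (6) fails. Because $\mu_j^2\le v$, along a subsequence there is a selected SNP $j$ with $\mu_j^2\asymp v$ and $d_j$ bounded. By symmetry take $\mu_j>0$, so that $\mu_j,\lambda\to\infty$. Pass to a further subsequence on which $\lambda-\mu_j\to d_0\in\mathbb R$, and on which $\eta_j$, $\Omega_{jj}$, $b_j(\beta)$ and $r_j\mu_j/\sqrt{V_\beta}$ have finite nonzero limits. Write $\eta$ for the first of these limits.

The contribution of this SNP to $U(\beta)$ is

$$r_j\mu_j\big[(e_j-b_j(\beta)\mu_j)-b_j(\beta)(m_j-\mu_j)\big]+O_p(1).$$

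Its selection probability given $x_j=\mu_j+u$ is

$$\pi(u)=\Phi\Big(\frac{u+\mu_j-\lambda}{\eta_j}\Big)+\Phi\Big(\frac{-u-\mu_j-\lambda}{\eta_j}\Big),$$

and $m_j-\mu_j=u-\pi'(u)/\pi(u)$. The second summand of $\pi$ and its derivative tend to zero pointwise. By Scheffé's lemma, $m_j-\mu_j\xrightarrow{d}\psi(X)$, where $X$ has density proportional to $\phi(u)\Phi((u-d_0)/\eta)$ and

$$\psi(u)=u-\frac1\eta\,\frac{\phi((u-d_0)/\eta)}{\Phi((u-d_0)/\eta)}.$$

The contributions of the other SNPs, divided by $\sqrt{V_\beta}$, form a tight sequence independent of $(x_j,e_j)$. Also, $e_j$ is independent of $x_j$. After passing to one more subsequence, (F4) forces $\psi(X)$ to be normal.

However, $\psi$ is increasing, with $\psi(u)\sim u$ as $u\to\infty$ and $\psi(u)\sim\tau u$ as $u\to-\infty$. The density of $X$ gives $\log\mathbb P[X>u]\sim-u^2/2$ and $\log\mathbb P[X<-u]\sim-\tau u^2/2$. Consequently, as $u\to\infty$,

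$$\log\mathbb P[\psi(X)>u]\sim-\frac{u^2}2,\qquad\log\mathbb P[\psi(X)<-u]\sim-\frac{u^2}{2\tau}.$$

Since $\tau>1$, no normal law has these two tails. ■

### VI.6. Proof of Lemma 3

PROOF. Differentiate the integral defining $\mathbb E_*f(\tau x-W/\eta^2,e)$:

$$\nabla_x\mathbb E_*f=\tau\,\mathbb E_*\nabla_Qf+\eta^{-2}R^{-1}\operatorname{Cov}_*(f,W).$$

Substituting $W/\eta^2=\tau x-Q$ gives (7). Iterating, every derivative of $\mathbb E_*f$ is a polynomial in conditional moments of $(Q,e)$. By (2) and Jensen's inequality, these derivatives have finite moments of all orders under $\mathbb P_A$. This justifies the integrations below.

Let $\psi$ be $\varphi(x_j)$ or $\varphi(U(t))$. Hold $W$ fixed and integrate by parts in the normal vector $(Q,e)$. The covariance of $Q$ is $\tau R$ and $\partial x/\partial Q=I/\tau$, so

$$\begin{aligned}\mathbb E_A[(Q_j-\mu_j)\psi]&=\mathbb E_A[\partial_j\psi],\\\mathbb E_A\big[((Q_j-\mu_j)Q_j-\tau)\psi\big]&=\mathbb E_A[Q_j\partial_j\psi],\\\mathbb E_A[(e_j-b_j(\beta)\mu_j)Q_j\psi]&=\mathbb E_A[Q_j\partial'_j\psi].\end{aligned}$$

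The function $\psi$ and its derivatives depend only on $(x,e)$. Conditioning on $(x,e)$ and summing proves (8).

Finally, $\partial F_t/\partial Q_k=r_k(e_k-2b_k(t)Q_k)$, so (7) gives $T_{t,0}=\hat T(t,\theta)$. Expanding the definition gives $Y_{t,t-\beta}=F_t+(t-\beta)D$. ■

### VI.7. Proof of Lemma 4

PROOF OF (3). For $|u|\le\mathsf V^{-1/2}$, put $s=u\mathsf V^{1/2}$ and $t=\beta+s$. By Lemmas 2 and 3 and (F2),

$$\operatorname{Kol}\big((U(t)+sD)/\sqrt{V_t}\big)\le C\Delta_*.$$

The event $\hat D\le0$ has probability at most $\min(1,C\delta^2)\le C\delta$. Outside it, $\hat\beta\le t$ is equivalent to $U(t)\le0$. Hence

$$\Big|\mathbb P_A[\hat\beta\le t]-\Phi\big(u\sqrt{V_\beta/V_t}\big)\Big|\le C(\Delta_*+\delta).$$

Since $U(t)=U(\beta)-s\hat D$, we have $|\sqrt{V_t}-\sqrt{V_\beta}|\le C|u|\delta\sqrt v$. Also $V_t\asymp V_\beta\asymp v$. Replacing the argument of $\Phi$ by $u$ therefore costs at most $C\delta u^2e^{-cu^2}\le C\delta$. Larger $|u|$ are handled by monotonicity and $\Phi(-\mathsf V^{-1/2})\le C\delta$. ■

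PROOF OF (4) AND (5). Put $\zeta=\Delta_*+\delta$, adding $p_\lambda^{-1/2}$ if $\theta$ is estimated. Let $\hat\theta_0$ be the formula for $\hat\theta$ evaluated at $\beta$. Direct expansion gives

$$\hat\theta_0=\frac{\mathbb E_*\sum_j\big[(e_j-b_j(\beta)Q_j)^2-\tau b_j(\beta)^2-(1-\rho^2)\big]}{\operatorname{tr}\Pi_{SS}},\qquad\hat\theta=\hat\theta_0-\frac{U(\beta)^2}{\hat D\operatorname{tr}\Pi_{SS}}.$$

We collect four estimates.

- By (2) and (F1), $\hat\theta_0$ has mean $\theta$ and variance at most $C/p_\lambda$.
- By (8) with $\varphi(u)=u$, $\mathbb E_A\hat T(\beta,\theta)=V_\beta$. Also $|\mathbb E_A\hat T(t,\theta)|\le Cv$ for $|t-\beta|\le1$, because $Y_{t,0}$ is centered with variance at most $Cv$.
- We have $\sum_jm_j^2\le\mathbb E_*|Q_S|^2$, and the right side has mean and variance at most $Cv$.
- We have $v/(Dp_\lambda)\le C(p_\lambda^{-1}+\delta^2)$.

Set $\varepsilon'=c_0\varepsilon$ for a small constant $c_0\le1/2$. By the Chebyshev and Markov inequalities, the following all hold outside an event of probability $C\zeta^2/\varepsilon'^2$:

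$$\begin{gathered}|\hat D-D|\le\varepsilon'D,\qquad|U(\beta)|\le\varepsilon'D,\\|\hat T(t,\theta)-\mathbb E_A\hat T(t,\theta)|\le\varepsilon'v\quad\text{for }t\in\{\beta-1,\beta,\beta+1\},\\\sum_jm_j^2\le Cv,\qquad|\hat\theta_0-\theta|\le\varepsilon',\qquad U(\beta)^2\le\varepsilon'Dp_\lambda.\end{gathered}\tag{10}$$

The last line is omitted if $\theta$ is known.

On these events, $|\hat\beta-\beta|\le2\varepsilon'$ and $|\hat\theta-\theta|\le C\varepsilon'$. The function $\hat T(\cdot,\theta)$ is quadratic and is bounded by $Cv$ at the three points, so its derivative is bounded by $Cv$ on $[\beta-1,\beta+1]$. The derivative of $\hat T$ in $\theta$ is bounded by $C\sum_jm_j^2\le Cv$. Thus $|\hat{\mathsf V}/\mathsf V-1|\le C\varepsilon'$, and choosing $c_0$ small proves (4).

For $\varepsilon\le1/2$, combining (3) and (4) bounds the left side of (5) by $C(\zeta+\varepsilon+\zeta^2/\varepsilon^2)$. Take $\varepsilon=\zeta^{2/3}$. If this exceeds $1/2$, then (5) is trivial. ■

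### VI.8. Proof of Lemma 5

PROOF. The matrix $M=\Theta^{-1}$ has eigenvalues in $[c,C]$, and $\|M\|_k\le C$ for every $k$ by (F3). For a small constant $a$, $\|I-aM\|_2\le1-c$. Interpolating with the exponents $1$ and $\infty$ gives $q_0>2$ such that $\|I-aM\|_k\le1-c/2$ on $[q_0',q_0]$. The Neumann series gives $\|\Theta\|_k\le C$ on this range.

Similarly, $\|I-a\Theta\|_2\le1-c$ for a small constant $a$. Interpolating now with $q_0'$ and $q_0$ gives $q\in(2,\min(4,q_0)]$ such that $\|I-a\Theta\|_k\le1-c/2$ on $[q',q]$. For such $k$,

$$\|e^{-t\Theta}\|_k\le e^{-t/a}\exp\big(t\|I-a\Theta\|_k/a\big)\le e^{-ct}.$$

Each $e^{-\epsilon G_t}$ contracts every group, so its $k$-norm is at most one. The matrix $J_{s,t}$ is the limit of ordered products of factors $e^{-\epsilon\Theta}e^{-\epsilon G_{t_i}}$ over partitions of $[s,t]$ with step $\epsilon\to0$. This proves the first assertion.

Now assume exponential decay. Fix a group $h$, and let $\Lambda$ multiply group $g$ by $e^{a|g-h|}$. By (F3),

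$$\|\Lambda M\Lambda^{-1}-M\|_2\le C\sum_{i\ge1}e^{-i/K}(e^{ai}-1),$$

which tends to zero with $a$. Hence, for some $a>0$ depending only on $K$, the norm $\|\Lambda\Theta\Lambda^{-1}-\Theta\|_2$ is at most half the smallest eigenvalue of $\Theta$.

Since $\Lambda$ commutes with $G_t$, the symmetric part of $\Lambda(\Theta+G_t)\Lambda^{-1}$ is at least $cI$. Therefore $\|\Lambda J_{s,t}\Lambda^{-1}\|_2\le e^{-c(t-s)}$. Reading off the $(g,h)$ blocks,

$$\|(J_{s,t})_{gh}\|\le e^{-a|g-h|}e^{-c(t-s)},\qquad\|\Theta_{gh}\|\le Ce^{-a|g-h|}.$$

By (F3), both bounds of the lemma hold for every $k$. ■

### VI.9. Proof of Lemma 6

PROOF. By (7),

$$\nabla_{\tilde x}\Psi=\tau\,\mathbb E_*\nabla_{\tilde Q}F-\tilde R^{-1}\operatorname{Cov}_*(F,\tilde Q),\qquad\nabla_e\Psi=\mathbb E_*\nabla_eF.$$

By (F1), $\mathbb V_*[F]\le C\,\mathbb E_*|\ell|_2^2$ and $\operatorname{Cov}_*(\tilde Q)\preceq CI$. This proves the gradient bound. The Hessian bound takes four steps.

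*Step 1: smoothing the constraints.* We have $\eta^2\tilde R=\Theta^{-1}+\sigma^2I$. The law of $\tilde W$ under $\mathbb E_*$ can therefore be generated in two stages. First draw $H$ from

$$\nu_z(dh)\propto\exp\Big\{-\tfrac12(h-\tilde x)^\top\Theta(h-\tilde x)-\chi(h)\Big\}dh,$$

where

$$\chi(h)=\sum_g\chi_g(h_g),\qquad\chi_g(h_g)=-\log\int_{\tilde A_g}e^{-|w-h_g|^2/(2\sigma^2)}dw.$$

Then, given $H=h$, draw the $\tilde W_g$ independently from $\mathcal N(h_g,\sigma^2I)$ truncated to $\tilde A_g$. Write $\mathbb E_h$ for the second stage.

For a unit vector $u$, let $\bar u=u^\top(\tilde W_g-\mathbb E_h\tilde W_g)$. Applying (F1) to $\bar u$ and to $\bar u^2$ gives

$$\mathbb E_h\bar u^2\le\sigma^2,\qquad\mathbb E_h\bar u^4\le5\sigma^4.\tag{11}$$

Differentiation gives

$$\nabla^2\chi_g=\sigma^{-2}I-\sigma^{-4}\operatorname{Cov}_h(\tilde W_g),\qquad\nabla^3\chi_g[u_1,u_2,u_3]=-\sigma^{-6}\,\mathbb E_h[\bar u_1\bar u_2\bar u_3].$$

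Hence $0\preceq\nabla^2\chi_g\preceq CI$, and $\nabla^3\chi_g$ has norm at most $C$ as a trilinear form. These bounds do not depend on the set $\tilde A_g$ or its dimension.

*Step 2: smoothing the integrand.* Put $\bar f_g(z_g,h_g)=\mathbb E_hf_g(\tau\tilde x_g-\tilde W_g/\eta^2,e_{S_g})$ and $\bar\ell_g=(\mathbb E_h\ell_g^2)^{1/2}$. With $\bar F=\sum_g\bar f_g$, we have $\Psi(z)=\int\bar F(z,h)\,\nu_z(dh)$.

Derivatives of $\bar f_g$ in $z_g$ fall directly on $f_g$. Its first and second derivatives in $h_g$ are $\sigma^{-2}\operatorname{Cov}_h(f_g,\bar u)$ and $\sigma^{-4}\operatorname{Cov}_h(f_g,\bar u_1\bar u_2)$. Mixed derivatives have the first form, with $f_g$ replaced by a directional derivative. By (F1), $\mathbb V_h[f_g]\le C\bar\ell_g^2$. Together with (11), this gives

$$|\nabla\bar f_g|+\|\nabla^2\bar f_g\|\le C\bar\ell_g,\tag{12}$$

where derivatives are taken jointly in $(z_g,h_g)$. By (11), $\mathbb E_h\tilde W_g$ is Lipschitz in $h_g$. So $\bar\ell_g$ grows at most linearly, and $\bar f_g$ at most quadratically.

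*Step 3: differentiating along a diffusion.* For a standard Brownian motion $\mathsf B$, let

$$H_t=-\int_0^t\big[\Theta(H_s-\tilde x)+\nabla\chi(H_s)\big]ds+\sqrt2\,\mathsf B_t.$$

The drift is smooth and Lipschitz, so for each Brownian path $H_t$ is smooth in $z$. Take $G_t=\nabla^2\chi(H_t)$ in Lemma 5, and let $a_x$ be the $\tilde x$-component of $a$. The first and second directional derivatives of $H_t$ are

$$H_t^a=\int_0^tJ_{s,t}\Theta a_x\,ds,\qquad H_t^{aa'}=-\int_0^tJ_{s,t}\nabla^3\chi(H_s)[H_s^a,H_s^{a'}]\,ds.$$

Lemma 5 gives $|H_t^a|_q\le C|a|_q$ and $|H_t^{a'}|_2\le C|a'|_2$. The form $\nabla^3\chi$ acts group by group. Since $q'\ge4/3$ and $q\le4$, Hölder's inequality gives

$$\big|\nabla^3\chi[H_s^a,H_s^{a'}]\big|_{q'}\le C|H_s^a|_4|H_s^{a'}|_2\le C|a|_q|a'|_2.$$

A second use of Lemma 5 yields $|H_t^{aa'}|_{q'}\le C|a|_q|a'|_2$.

Let $\Psi_t(z)=\mathbb E\bar F(z,H_t)$, the expectation being over $\mathsf B$. The preceding bounds justify differentiating under it:

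$$\nabla^2\Psi_t[a,a']=\mathbb E\Big\{\nabla^2\bar F\big[(a,H_t^a),(a',H_t^{a'})\big]+\langle\nabla_h\bar F,H_t^{aa'}\rangle\Big\}.$$

Use (12) and Hölder's inequality, with exponents $(4,4,2)$ in the first term and $(q,q')$ in the second. We obtain

$$|\nabla^2\Psi_t[a,a']|\le C\,\mathbb E|\bar\ell(z,H_t)|_q\,|a|_q|a'|_2.\tag{13}$$

*Step 4: passing to the limit.* The diffusion has invariant law $\nu_z$. Let $H_t^\circ$ be a stationary solution driven by the same Brownian motion. Since $\Theta\succeq cI$ and $\chi$ is convex, $|H_t-H_t^\circ|\le e^{-ct}|H_0^\circ|$. The growth bounds in Step 2 then give $\Psi_t\to\Psi$ pointwise. They also give, locally boundedly in $z$,

$$\mathbb E|\bar\ell(z,H_t)|_q\to\int|\bar\ell|_q\,d\nu_z\le(\mathbb E_*|\ell|_q^q)^{1/q},$$

where the last step is Jensen's inequality.

Integrate (13) over the parallelogram at $z$ with sides $\epsilon a$ and $\epsilon a'$, and let $t\to\infty$. This bounds the corresponding second difference of $\Psi$. Divide by $\epsilon^2$ and let $\epsilon\to0$. Since $\Psi$ is smooth and $\mathbb E_*|\ell|_q^q$ is continuous in $z$, the Hessian bound follows. ■
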